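\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Db}{\mathbf D}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Afk}{\mathfrak A}
\newcommand{\bmat}{\begin{bmatrix}}
\newcommand{\emat}{\end{bmatrix}}

\begin{document}

\title{On the Maximum Entropy Characterization of VARMA Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the spectral density of a Vector-valued Autoregressive Moving-Average (VARMA) process, with unrestricted matricial AR and MA parts, can be singled out by a Maximum Entropy problem having as many moment constraints as the model has parameters. With the usual constraints the answer is negative, for every continuous definition of matricial cepstral coefficients that agrees with the classical one on uncorrelated channels. The answer becomes positive after a modification that is invisible in the scalar case: one prescribes the total power and the variogram in place of the covariances, and adds the trace-free part of the zeroth cepstral coefficient. Every full-rank VARMA$(p,q)$ spectrum is then the unique entropy maximizer for its moments, and for almost all data there is no other kind of maximizer. The moments are global analytic coordinates on the identifiable models, and the dual problem is a single symmetric eigenvalue problem. The resulting spectral estimator is consistent without any identifiability assumption.
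\end{abstract}

\section{Introduction}

For scalar processes, ARMA models admit a complete description in terms of moments. An ARMA$(p,q)$ spectrum maximizes the entropy among all spectra with the same covariances $r_0,\dots,r_p$ and the same cepstral coefficients $c_1,\dots,c_q$, or equivalently the same normalized impulse response up to lag $q$ \cite{Lagunas,Franke}. Byrnes, Enqvist and Lindquist proved that these moments are global coordinates on the set of coprime minimum phase models, and that the model is recovered from them by convex optimization \cite{BEL01,BEL02,Enq04}.

For vector-valued processes, the available formulations reach only special models. Either the MA part is determined by a prior \cite{FPR}, or it is a scalar polynomial, because only the Fourier coefficients of $\log\det\Phi$ are matched \cite{LMP,Zorzi}. Zhu and Zorzi \cite{ZZ} recently traced the difficulty to the lack of a suitable matricial cepstrum. They were unable to carry out the dual analysis for the matrix logarithm, and proposed instead cepstral coefficients built from a spectral factor, together with a transportation entropy. Their solutions have the form $Q^{-1}P^2Q^{-1}$, with trigonometric polynomial matrices $P$ and $Q$. The determinant of such a spectrum is the square of a rational function, so generic VARMA spectra are not included. Moreover, their estimator needs regularization and an alternating minimization.

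In this paper we address the question for the whole VARMA$(p,q)$ class and the classical entropy. The results are the following.
\begin{itemize}
\item No continuous matricial cepstrum that acts in the classical way on uncorrelated channels can reproduce the scalar theory (Theorem~\ref{thm:nogo}). For two broad families of definitions, the covariances and the cepstral coefficients do not even identify the model (Theorem~\ref{thm:ident}).
\item The Maximum Entropy characterization and the global coordinates are both restored if the covariances $R_k$ are replaced by $\tr R_0$ and $R_0-R_k$, and the trace-free part of the zeroth cepstral coefficient is prescribed (Theorem~\ref{thm:main}). The number of constraints is unchanged, and for scalar processes so is the problem. Among rotation-invariant linear constraints, this choice is essentially the only one (Proposition~\ref{prop:forced}).
\item For almost all data, one generalized eigenvalue problem decides whether a maximizer exists and computes it (Theorem~\ref{thm:dual}). Applied to any preliminary spectral estimate, the same computation returns a VARMA$(p,q)$ model which is at least as close to \emph{every} VARMA$(p,q)$ model, in the weighted distance of the latter (Theorem~\ref{thm:est}).
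\end{itemize}

Several ingredients come from earlier work. The idea of reading the cepstrum off a spectral factor in this problem is taken from \cite{ZZ}, and the cepstral matrices that we use are those of Holan, McElroy and Wu \cite{HMW}. The quadratic forms of Sec.~\ref{sec:dual}, with their orthogonality and shift properties, go back to Mullis and Roberts \cite{MR} and, in the multivariable case, to Inouye \cite{Inouye}; see also \cite{KDS}. In those works all the covariances and Markov parameters in a window are prescribed, which overdetermines an $m$-variate model by $m(m+1)/2$ conditions. In the scalar case, releasing the gain leads to an eigenvalue problem \cite{MK,Enq06,Enq11}. According to \cite{Enq11}, a multivariable problem with variable input variance is considered in \cite{EnqMIMO}, whose text we have not seen. The point of the present work is that releasing the input variance while keeping the covariances cannot give the scalar theory, whereas releasing a spectral mass at frequency zero does.

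We proceed in five steps. Sec.~\ref{sec:nogo} states the classical problem and proves the obstruction. Sec.~\ref{sec:vario} gives the new formulation and the main theorem. Sec.~\ref{sec:dual} solves its dual, and Sec.~\ref{sec:est} turns the solution into an estimator. Sec.~\ref{sec:alt} examines other choices of the moments. Some open points are collected in Sec.~\ref{sec:concl}.

{\em Notation.} We write $z=e^{-i\vartheta}$ for the unit delay, so causal functions are analytic in the unit disk, and $\int$ for the normalized integral over the unit circle. Unless otherwise stated, functions have real Fourier coefficients. The coefficient of $z^k$ in $Y$ is $Y_k$, and $[Y]_q:=\sum_{k=0}^qY_kz^k$. We set $\langle Y,Z\rangle:=\tr\int YZ^*$ and $\|Y\|^2:=\langle Y,Y\rangle$, while $\|Y\|_\infty$ is the supremum of the spectral norm on the circle. The Hardy space, of any matrix size, is denoted by $H^2$. A square polynomial matrix is \emph{stable} if its determinant has no zero in the closed unit disk. Throughout, $p,q\geq1$.

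\section{Covariance and cepstral matching}\label{sec:nogo}

Let $\Scal_m$ be the set of integrable $m\times m$ spectral densities whose entropy
\[
\Hb(\Phi):=\int\log\det\Phi
\]
is finite, and let $R_k:=\int z^{-k}\Phi$ be the covariance lags. A function $W\in H^2$ is \emph{outer} if its products with complex polynomial vectors are dense in $H^2$. For a square rational $W\in H^2$, this means that $\det W$ has no zero in the open disk. Every $\Phi\in\Scal_m$ has a unique factorization $\Phi=WW^*$ with $W$ square and outer and $W_0$ symmetric positive definite, and $\Hb(\Phi)=2\log\det W_0$ \cite{WM}. We call $W$ \emph{the outer factor} of $\Phi$.

We shall use the matricial Fej\'er--Riesz theorem \cite{Rosenblum}: a positive semidefinite trigonometric polynomial of degree at most $n$ equals $A^*A$ for an outer, possibly rectangular and complex, polynomial $A$ of degree at most $n$. In particular, by transposition, the outer factor of such a polynomial in $\Scal_m$ is a polynomial of degree at most $n$.

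\begin{definition}
A spectral density is \emph{VARMA$(p,q)$} if it equals $A^{-1}BB^*A^{-*}$, where $A$ is a stable polynomial matrix of degree at most $p$ and $B$ is a polynomial matrix of degree at most $q$.
\end{definition}

We can always normalize $A(1)=I$. If the spectrum is in $\Scal_m$, we can and do take $B=AW$, with $W$ the outer factor. Let $\Vcal_{p,q}$ be the set of such normalized pairs $(A,B)$ in which $B$ is also stable, $A$ and $B$ are left coprime, and $[A_p\ \,B_q]$ has rank $m$. These are Hannan's identifiable models \cite{Hannan}. Since $B=[AW]_q$, the variables $(A,[W]_q)$ identify $\Vcal_{p,q}$ with an open subset of an affine space of dimension
\begin{equation}\label{eq:dim}
d:=m^2(p+q)+m(m+1)/2 .
\end{equation}
The next standard fact shows that an element of $\Vcal_{p,q}$ is determined by its spectrum, so we shall not distinguish between the two.

\begin{lemma}\label{lem:hannan}
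Let $(A,B)\in\Vcal_{p,q}$ and $W=A^{-1}B$. If $a$ is a row polynomial of degree at most $p$ and $aW$ is a polynomial of degree at most $q$, then $a=uA$ for a constant row $u$.
\end{lemma}
\begin{proof}
By coprimeness, $AY+BZ=I$ for some polynomials $Y,Z$. Hence $u:=aA^{-1}=aY+aWZ$ is a polynomial. If its degree were $j\geq1$, the degree bounds on $uA$ and $uB$ would give $u_j[A_p\ \,B_q]=0$, contradicting the rank condition.
\end{proof}

Suppose now that some maps $K_k(\Phi)\in\Rbb^{m\times m}$ are proposed as matricial cepstral coefficients. The problem considered in \cite[Sec.~II]{ZZ} is to maximize $\Hb$ with
\begin{equation}\label{eq:window}
R_0,\dots,R_n,\ K_1,\dots,K_n
\end{equation}
prescribed. For $m=1$ and the classical cepstrum, every ARMA$(n,n)$ spectrum is the unique maximizer for its own moments, for every $n$. We show that this cannot happen for $m\geq2$. It is enough that the $K_k$ be defined on the rational spectra which are positive definite on the circle. We call them \emph{continuous} if $K_k(\Phi_l)\to K_k(\Phi)$ whenever $\Phi_l\to\Phi$ uniformly on an annulus around the circle.

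\begin{theorem}\label{thm:nogo}
Let $m\geq2$ and $n\geq1$. Assume that $K_1,\dots,K_{n+1}$ are continuous and that
\[
K_k\big(\diag(\phi_1,\dots,\phi_m)\big)=\diag\Big(\int z^{-k}\log\phi_i\Big)_{i=1}^m .
\]
Then at least one of the following holds.
\begin{enumerate}
\item Two distinct elements of $\Vcal_{n+1,n+1}$ have the same $R_0,\dots,R_{n+1}$ and the same $K_1,\dots,K_{n+1}$.
\item Every element of some nonempty open subset of $\Vcal_{n,n}$ has strictly smaller entropy than another rational spectrum with the same moments \eqref{eq:window}.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that 1) fails. Then the moments of order $n+1$ define a continuous injection of $\Vcal_{n+1,n+1}$ into a vector space of the same dimension, which is an open map by invariance of domain. Consequently, the moments \eqref{eq:window} of the elements of $\Vcal_{n+1,n+1}$ with $\Hb>\log(9/10)$ fill an open set $\mathcal O$. This set contains $(I,0,\dots,0)$, as one sees from the spectrum $|1+\beta z^{n+1}|^2(1+\beta^2)^{-1}I$ with a small $\beta>0$.

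Let $w:=(2+z^{n+1})/\sqrt5$ and
\[
W_\varepsilon:=\bmat w&0\\ \varepsilon z^n&1\emat\oplus I_{m-2},\qquad \Phi_\varepsilon:=W_\varepsilon W_\varepsilon^* .
\]
For $\varepsilon=0$ the spectrum is diagonal, and its moments \eqref{eq:window} are $(I,0,\dots,0)$. By continuity, the moments of $\Phi_\varepsilon$ belong to $\mathcal O$ for a small $\varepsilon\neq0$. Moreover, $\Hb(\Phi_\varepsilon)=\log(4/5)$. On the other hand,
\[
\bmat 1&-\frac{z}{\varepsilon\sqrt5}\\ 0&1\emat\bmat w&0\\ \varepsilon z^n&1\emat=\bmat \frac2{\sqrt5}&-\frac{z}{\varepsilon\sqrt5}\\ \varepsilon z^n&1\emat ,
\]
so $\Phi_\varepsilon$ is VARMA$(n,n)$ with $A$ and $B$ both stable. Coprimeness and the rank condition are generic, hence this pair, once normalized, is a limit of elements of $\Vcal_{n,n}$. All the elements sufficiently close to it have their moments in $\mathcal O$ and entropy below $\log(9/10)$. This gives 2).
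\end{proof}

\begin{remark}
The theorem applies to $K_k=\int z^{-k}\log\Phi$, so the difficulty met in \cite{ZZ} is not just a computational one. It also applies to nonlocal and nonsmooth definitions. The proof exploits the known fact that limits of VARMA$(n,n)$ models can have unequal Kronecker indices \cite{HD}: one channel can borrow order from another through an arbitrarily weak coupling.
\end{remark}

\section{Variogram formulation}\label{sec:vario}

In view of Theorem~\ref{thm:nogo}, we keep a natural cepstrum and change the selection of the moments.

\begin{definition}[cf.\ \cite{HMW}]\label{def:ceps}
The \emph{cepstral coefficients} of $\Phi\in\Scal_m$ are the matrices $C_0=C_0^\top,C_1,C_2,\dots$ defined from the outer factor by the identity of formal power series
\[
W(z)=\exp\Big(\sum_{k\geq1}C_kz^k\Big)\exp(C_0/2).
\]
We write $\mathring C_0:=C_0-m^{-1}(\tr C_0)I$.
\end{definition}

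The correspondence between $(C_0,\dots,C_q)$ and $[W]_q$ is a real-analytic diffeomorphism. On diagonal spectra the $C_k$ are the classical coefficients. In general $\tr C_k=\int z^{-k}\log\det\Phi$, and in particular $\tr C_0=\Hb(\Phi)$. Define
\begin{align*}
\Lambda(\Phi)&:=(\tr R_0,\ R_0-R_1,\dots,R_0-R_p),\\
\Mcal(\Phi)&:=(\Lambda(\Phi),\ \mathring C_0,\ C_1,\dots,C_q).
\end{align*}
We call $R_0-R_k=\mathbb E[(y_t-y_{t+k})y_t^\top]$ the \emph{variogram lags} of the process $y$; their symmetric parts form the usual semivariogram. The map $\Mcal$ has exactly $d$ real components, with $d$ as in \eqref{eq:dim}. Given data $\mu\in\Mcal(\Scal_m)\subset\Rbb^d$, our moment problem is
\begin{equation}\label{eq:primal}
\max_{\Phi\in\Scal_m}\ \int\log\det\Phi\qquad\text{s.t.}\quad \Mcal(\Phi)=\mu .
\end{equation}
For $m=1$ we have $\mathring C_0=0$, and $\Lambda$ is equivalent to the covariances. Thus \eqref{eq:primal} is then the classical problem.

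Two observations describe the feasible set. First, $\Phi$ and $\Phi'$ have the same $\mathring C_0,C_1,\dots,C_q$ if and only if their outer factors satisfy $[W']_q=t[W]_q$ for some $t>0$, and in that case
\begin{equation}\label{eq:t}
\Hb(\Phi')=\Hb(\Phi)+2m\log t .
\end{equation}
Second, $\Lambda(\Phi')=\Lambda(\Phi)$ if and only if $R_k'=R_k+X$ for all $|k|\leq p$, with a symmetric $X$ of zero trace. For any symmetric $X$, and any polynomial $A$ of degree at most $p$, such a shift of the lags gives
\begin{equation}\label{eq:key}
\int A(\Phi'-\Phi)A^*=\sum_{j,k}A_jXA_k^\top=A(1)XA(1)^\top .
\end{equation}
This identity is the reason for normalizing $A$ at $z=1$.

\begin{proposition}\label{prop:suff}
Every VARMA$(p,q)$ spectrum $\Phi\in\Scal_m$ is the unique solution to \eqref{eq:primal} with $\mu=\Mcal(\Phi)$.
\end{proposition}
\begin{proof}
Let $AW=B$ with $A(1)=I$, and let $\Phi'$ be feasible, with $t$ and $X$ as above. By \eqref{eq:key},
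\[
\|AW'\|^2=\|AW\|^2+\tr X=\|B\|^2 .
\]
Since $[AW']_q=tB$, the function $AW'-tB$ is orthogonal to $B$. Therefore
\[
\|A(W'-tW)\|^2=(1-t^2)\|B\|^2 .
\]
Thus $t\leq1$, and $t=1$ forces $W'=W$. The claim follows from \eqref{eq:t}.
\end{proof}

The converse needs a different argument, because the feasible set is not convex. We begin with an algebraic lemma.

\begin{lemma}\label{lem:stable}
Let $W\in H^2$ be $m\times r$. Suppose that $AW$ is a polynomial of degree at most $q$ for some $m\times m$ polynomial $A$ of degree at most $p$ with $\det A\not\equiv0$. Then $A$ can be chosen stable. In particular, $WW^*$ is VARMA$(p,q)$.
\end{lemma}
\begin{proof}
The row polynomials $a$ for which $aW$ is a polynomial form a free $\Rbb[z]$-module of rank $m$. Choose a basis, arranged as the rows of $A'$, such that $[z^qA'\ \ z^pA'W]$ is row reduced. For a row-reduced matrix with row degrees $\nu_i$, the combination of the rows with polynomial coefficients $u_i$ has degree $\max_i(\deg u_i+\nu_i)$ \cite{Forney}. The rows of $[z^qA\ \ z^pAW]$ are $m$ independent combinations of degree at most $p+q$. Hence all $\nu_i\leq p+q$, that is, $\deg A'\leq p$ and $\deg A'W\leq q$.

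Suppose that $vA'(\zeta)=0$ for a complex row $v\neq0$ and $|\zeta|\leq1$. Then $a:=vA'/(z-\zeta)$ is a polynomial. The function $aW=vA'W/(z-\zeta)$ is in $H^2$, so it is a polynomial too. Hence the real and imaginary parts of $a$, taken coefficientwise, belong to the module, and $a(A')^{-1}=v/(z-\zeta)$ would be a polynomial. This is absurd, so $A'$ is stable.
\end{proof}

We say that $\Phi\in\Scal_m$ is \emph{degenerate} if $cW$ is a polynomial of degree at most $q-1$ for some nonzero row polynomial $c$ of degree at most $p-1$. In the language of \cite{TT}, the process has a scalar component of order $(p-1,q-1)$. For $m=1$, such a spectrum is ARMA$(p,q)$.

\begin{proposition}\label{prop:nec}
Every solution to \eqref{eq:primal} is VARMA$(p,q)$ or degenerate.
\end{proposition}
\begin{proof}
Let $W$ be the outer factor of a solution $\Phi$. Extend $\Lambda$ linearly to integrable Hermitian functions, with values in $\Rbb^e$, $e:=m^2p+1$. Let $\mathcal C$ be the convex cone of the vectors
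\[
\Lambda\big(W(M+M^*+\Pi)W^*\big),
\]
where $M$ is a polynomial with $[M]_q=0$ and $\Pi$ is a positive definite trigonometric polynomial.

We claim that $\mathcal C\neq\Rbb^e$. Otherwise $\mathcal C$ contains a basis $v_1,\dots,v_e$ with $\sum_jv_j=-\Lambda(\Phi)$. Let $v_j$ correspond to $M_j$ and $\Pi_j=L_jL_j^*$, with $L_j$ a polynomial. For $x\in[0,2]^e$, $\varepsilon>0$ and an integer $N>q$, put
\[
Y:=\varepsilon\sum_jx_jM_j+\sum_j\sqrt{\varepsilon x_j}\,z^{jN}L_j .
\]
Define the continuous functions $\eta_j(x)$ by
\[
\Lambda\big(W(I+Y)(I+Y)^*W^*\big)=\Lambda(\Phi)+\varepsilon\sum_j\big(x_j+\eta_j(x)\big)v_j .
\]
In the expansion of the product, the terms contributing to $\varepsilon\eta_j$ either are of order $\varepsilon^2$ and independent of $N$, or carry a factor $z^{lN}$ with $l\neq0$. By the Riemann--Lebesgue lemma, the latter tend to zero as $N\to\infty$, uniformly in $x$. Taking first $\varepsilon<1$ small and then $N$ large, we get $\|Y\|_\infty<1$ and $|\eta_j|\leq1$ on the whole cube. By Brouwer's theorem, there is an $x$ with $x_j=1-\eta_j(x)$ for all $j$. For this $x$ the right-hand side above equals $(1-\varepsilon)\Lambda(\Phi)$. Hence $(1-\varepsilon)^{-1/2}W(I+Y)$ is the outer factor of a feasible spectrum, and its entropy exceeds $\Hb(\Phi)$ by \eqref{eq:t}. This contradiction proves the claim.

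Consequently, some nonzero linear functional is nonnegative on $\mathcal C$. Its composition with $\Lambda$ has the form $\Psi\mapsto\tr\int Q\Psi$, where
\[
Q=\kappa I+\sum_{k=1}^p\big[(1-z^k)N_k+(1-z^{-k})N_k^\top\big]\not\equiv0
\]
for some $\kappa\in\Rbb$ and $N_k\in\Rbb^{m\times m}$. Varying $M$ shows that $W^*QW$ is a trigonometric polynomial of degree at most $q$. Varying $\Pi$ shows that it is positive semidefinite, and hence so is $Q$.

Write $Q=A^*A$ with $A$ outer and of degree at most $p$. Then $AW$ is outer. By the degree bound on $(AW)^*AW$, every column of $AW$ is orthogonal to $z^{q+1}AWf$ for all polynomial vectors $f$, hence to $z^{q+1}H^2$. So $AW$ is a polynomial of degree at most $q$. As $W$ has real coefficients, this property is preserved by taking coefficientwise real or imaginary parts of constant combinations of the rows of $A$.

Finally, $A(1)^*A(1)=\kappa I$. If $\kappa>0$, then $A$ is square, and Lemma~\ref{lem:stable} applied to the real part of $A(1)^{-1}A$ shows that $\Phi$ is VARMA$(p,q)$. If $\kappa=0$, the real or the imaginary part of some row of $A$ has the form $(1-z)c$ with $c\neq0$. Since $cW\in H^2$, the polynomial $(1-z)cW$ vanishes at $z=1$. Hence $\Phi$ is degenerate.
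\end{proof}

\begin{theorem}\label{thm:main}
Let $m,p,q\geq1$.
\begin{enumerate}
\item Every VARMA$(p,q)$ spectrum in $\Scal_m$ is the unique solution to \eqref{eq:primal} for its own moments. In particular, $\Mcal$ is injective on these spectra.
\item For all $\mu$ outside a set of Lebesgue measure zero, a solution to \eqref{eq:primal} is necessarily VARMA$(p,q)$.
\item The map $\Mcal$ is a real-analytic diffeomorphism of $\Vcal_{p,q}$ onto an open subset of $\Rbb^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Point 1) is Proposition~\ref{prop:suff}. Point 2) follows from Proposition~\ref{prop:nec} and, for $m\geq2$, from Proposition~\ref{prop:generic} below, whose proof does not use the present theorem.

For 3), the map is analytic and injective and the dimensions agree, so it suffices to show that its differential is injective. Along any tangent vector, $\delta\Phi=\delta W\,W^*+W\,\delta W^*$ gives
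\begin{equation}\label{eq:tangent}
\int A\,\delta\Phi\,A^*=\int\big[A\,\delta W\,B^*+B\,(A\,\delta W)^*\big].
\end{equation}
The left-hand side depends only on $\delta R_0,\dots,\delta R_p$, and the right-hand side only on $[\delta W]_q$. Suppose that $\delta\Mcal=0$. Then $\delta R_k=X$ for $|k|\leq p$ with $\tr X=0$, and $[\delta W]_q=\tau[W]_q$ for some real $\tau$. Equation \eqref{eq:tangent} reads $X=2\tau\int BB^*$, and taking traces gives $\tau=0$ and $X=0$. Using $[\delta W]_q=0$ and $\delta A\,W=\delta B-A\,\delta W$, we obtain
\begin{align*}
0=\tr\int\delta A\,\delta\Phi\,A^*&=\langle\delta A\,\delta W,B\rangle+\langle\delta A\,W,A\,\delta W\rangle\\
&=-\|A\,\delta W\|^2 .
\end{align*}
Thus $\delta W=0$ and $\delta A\,W=\delta B$. By Lemma~\ref{lem:hannan}, $\delta A=UA$ with $U$ constant, and $\delta A(1)=0$ gives $U=0$. The tangent vector is therefore zero.
\end{proof}

\begin{remark}
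The exceptional set in 2) is not empty. If $\Phi$ is degenerate and $a=(1-z)c$, then every feasible $\Phi'$ satisfies $\|aW\|=\|aW'\|\geq t\|aW\|$, so $\Phi$ is a maximizer. An example which is not VARMA$(n,n)$ is the diagonal spectrum obtained for $\varepsilon=0$ in the proof of Theorem~\ref{thm:nogo}.
\end{remark}

\section{Dual problem}\label{sec:dual}

Let $\tilde W$ be the outer factor of any spectrum $\tilde\Phi$ with $\Mcal(\tilde\Phi)=\mu$. For later use, we carry out the construction for an arbitrary $m\times r$ function $\tilde W\in H^2$ with $[\tilde W]_q\neq0$, and set $\tilde\Phi:=\tilde W\tilde W^*$. On the row polynomials of degree at most $p$, consider the symmetric bilinear forms
\[
T(a,a'):=\langle a\tilde W,a'\tilde W\rangle,\quad S(a,a'):=\langle[a\tilde W]_q,[a'\tilde W]_q\rangle .
\]
For any such form we abbreviate $T(a):=T(a,a)$, and $T(A)$ is the sum of $T(a)$ over the rows of a matrix $A$. Let $\Afk$ be the vector space, of dimension $m^2p+1$, of the $m\times m$ polynomials of degree at most $p$ with $A(1)\in\Rbb I$.

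By \eqref{eq:key}, the restriction of $T$ to $\Afk$ is determined by $\Lambda(\tilde\Phi)$. In the outer case, $S$ is determined up to a positive factor by the cepstral data. Moreover, every feasible $\Phi$, with $[W]_q=t[\tilde W]_q$, satisfies
\begin{equation}\label{eq:weak}
T(A)=\|AW\|^2\geq\|[AW]_q\|^2=t^2S(A),\quad A\in\Afk .
\end{equation}
This leads to the dual problem
\begin{equation}\label{eq:dual}
\lambda:=\inf\{T(A)/S(A):\ A\in\Afk,\ S(A)>0\},
\end{equation}
which is a symmetric generalized eigenvalue problem. Clearly $1\leq\lambda<\infty$, and $F:=T-\lambda S$ is nonnegative on $\Afk$. In particular, $F(a)\geq0$ for the rows with $a(1)=0$.

\begin{definition}
The data are \emph{regular} if $F(a)>0$ for every row $a\neq0$ with $a(1)=0$.
\end{definition}

In the outer case, regularity depends only on $\mu$. If $\tilde\Phi\in\Vcal_{p,q}$, then $\lambda=1$ and the data are regular by Lemma~\ref{lem:hannan}. If $\tilde\Phi$ is degenerate, the row $(1-z)c$ shows that $\lambda=1$ and that the data are not regular.

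The quadratic function $F$ is bounded below on the affine space $\{A\in\Afk:A(1)=I\}$, so it has a minimizer $A^\circ$ there. Let $X$ be the matrix of the values of $F$ on the pairs of rows of $A^\circ$. Then $\tr X=F(A^\circ)\geq0$. Define
\[
G(a,a'):=F(a,a')-a(1)Xa'(1)^\top .
\]
By stationarity, the rows of $A^\circ$ are $F$-orthogonal to all the rows vanishing at $z=1$. Hence $G(a)=F(a-a(1)A^\circ)\geq0$. It follows that the minimizers are exactly the matrices with $A(1)=I$ whose rows belong to $\ker G$. Directly from the definitions,
\begin{equation}\label{eq:shift}
G(zc)=G(c)+\lambda\,|(c\tilde W)_q|^2\qquad\text{if }\deg c\leq p-1 .
\end{equation}

There is a minimizer $\hat A$ with $\hat A_0$ invertible. Indeed, suppose that $A$ is a minimizer and $vA=zc$ for a real row $v\neq0$. Then $c\in\ker G$ by \eqref{eq:shift}. If $V$ is an invertible matrix with first row $v$, then $V^{-1}\diag(z^{-1},1,\dots,1)VA$ is again a minimizer, and its determinant has lower degree. This step can be repeated only finitely many times. We set
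\begin{equation}\label{eq:hat}
\hat B:=\sqrt\lambda\,[\hat A\tilde W]_q,\quad \hat W:=\hat A^{-1}\hat B,\quad\hat\Phi:=\hat W\hat W^* .
\end{equation}

\begin{proposition}\label{prop:generic}
For $m\geq2$, the data $\mu\in\Mcal(\Scal_m)$ that are not regular form a Lebesgue null subset of $\Rbb^d$. In particular, so do the moments of the degenerate spectra.
\end{proposition}
\begin{proof}
If the data are not regular, there is a row $a\neq0$ with $a(1)=0$ and $G(a)=0$. As $G$ is positive semidefinite, $F(a,\cdot)=G(a,\cdot)=0$, that is,
\begin{equation}\label{eq:irreg}
\sum_{j,k}a_jR_{k-j}(a_k')^\top=\lambda S(a,a')\quad\text{for all }a' .
\end{equation}
Fix the cepstral data and a normalization of $S$. Let $\mathcal N$ be the semialgebraic set of all the windows $(R_0=R_0^\top,R_1,\dots,R_p)$ that satisfy \eqref{eq:irreg} for some such $a$ and some real $\lambda$.

Write $a=\gamma c$, where $\gamma$ is a scalar polynomial and the entries of $c$ are coprime, and put $\ell:=p-\deg c$. For given $(a,\lambda)$, \eqref{eq:irreg} is a system of $m(p+1)$ linear equations in the window. Its rank deficiency is the dimension of the space of the rows $a'$ for which the left-hand side vanishes for every window. This means $a^*a'+(a')^*a=0$ on the circle. Such an $a'$ is pointwise proportional to $a$, so $a'=\gamma'c$ with $\deg\gamma'\leq\ell$. Since $a'=a$ is excluded, the rank is at least $m(p+1)-\ell$.

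On the other hand, $\gamma(1)=0$ and $\deg\gamma\leq\ell$. Up to the scale of $a$, the pairs $(a,\lambda)$ with a given $\ell$ therefore depend on at most $m(p-\ell+1)+\ell-1$ parameters. The corresponding part of $\mathcal N$ has codimension at least $(m-2)\ell+1\geq1$. Because $a(1)=0$, the set $\mathcal N$ is invariant under the addition of a common symmetric matrix to all the lags. Its image under $\Lambda$ is thus a null set as well. We conclude by Fubini's theorem.
\end{proof}

\begin{theorem}\label{thm:dual}
Let $\hat A,\hat B,\hat W,\hat\Phi$ be as in \eqref{eq:hat}.
\begin{enumerate}
\item In all cases $\hat W\in H^2$, the spectrum $\hat\Phi$ is VARMA$(p,q)$, and
\begin{equation}\label{eq:dom}
[\hat W]_q=\sqrt\lambda\,[\tilde W]_q,\qquad\|A\hat W\|\leq\|A\tilde W\|\ \ \forall A\in\Afk .
\end{equation}
\item Let the data be regular. Then $\hat A$ is, up to a scalar factor, the unique solution to \eqref{eq:dual}. It is stable whenever $\hat B$ has rank $m$ on the unit circle. If $\hat A$ is stable, then $\Lambda(\hat\Phi)=\Lambda(\tilde\Phi)$.
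\item Let $\tilde W$ be the outer factor of $\tilde\Phi\in\Scal_m$, and let $\mu=\Mcal(\tilde\Phi)$ be regular. Problem \eqref{eq:primal} has a solution if and only if $\hat A$ is stable and $\det\hat B$ has no zero in the open disk. The solution is then $\hat\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Since $\hat A_0$ is invertible, $\hat W$ is analytic at the origin and the first relation in \eqref{eq:dom} holds. Given a row $a=a^{(0)}$ of degree at most $p$, define constant rows $v_j$ and rows $a^{(j)}$ of degree at most $p-1$ by
\[
a^{(j-1)}=v_j\hat A+za^{(j)},\qquad j\geq1 .
\]
As $\hat A\hat W$ has degree at most $q$, induction gives $(a^{(j)}\hat W)_k=(a\hat W)_{k+j}$ for $k\geq q$. As $v_j\hat A\in\ker G$, identity \eqref{eq:shift} gives $G(a^{(j-1)})=G(a^{(j)})+|(a\hat W)_{q+j}|^2$. Summing over $j\leq l$ and adding $\lambda S(a)=\|[a\hat W]_q\|^2$, we get
\begin{equation}\label{eq:energy}
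\|a\tilde W\|^2-a(1)Xa(1)^\top=\|[a\hat W]_{q+l}\|^2+G(a^{(l)}) .
\end{equation}
Since $G\geq0$, letting $l\to\infty$ with constant rows $a$ shows that $\hat W\in H^2$. Summing over the rows of $A\in\Afk$ and using $\tr X\geq0$ gives the inequality in \eqref{eq:dom}. By Lemma~\ref{lem:stable}, $\hat\Phi$ is VARMA$(p,q)$.

2) The form $F$ vanishes at some nonzero $A\in\Afk$, for otherwise the infimum in \eqref{eq:dual} would exceed $\lambda$. By regularity, $A(1)\neq0$ for every such $A$. Hence the null space of $F$ in $\Afk$ is spanned by $\hat A$, and $\tr X=0$. Also $S(\hat A)>0$, because $\hat A_0$ is invertible.

Suppose that $v\hat A=(z-\zeta)c$ for a complex row $v\neq0$ and $|\zeta|\leq1$. Extend the forms to Hermitian forms on complex rows. Since $zc-\zeta c\in\ker G$, we have $G(zc)=|\zeta|^2G(c)$, and \eqref{eq:shift} becomes
\[
(1-|\zeta|^2)\,G(c)+\lambda\,|(c\tilde W)_q|^2=0 .
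\]
If $|\zeta|<1$, then $c$ and $zc$ belong to $\ker G$. So $F((1-z)c)=0$, which contradicts regularity. If $|\zeta|=1$, then $v\hat B=\sqrt\lambda\,(z-\zeta)[c\tilde W]_{q-1}$, so $\hat B(\zeta)$ has rank less than $m$.

If $\hat A$ is stable, then $z^la^{(l)}\hat A^{-1}$ is the remainder of order $l$ in the Taylor series of $a\hat A^{-1}\in H^2$. Hence $a^{(l)}\to0$, and \eqref{eq:energy} yields $\|a\hat W\|^2=\|a\tilde W\|^2-a(1)Xa(1)^\top$ for all $a$. This says that the lags $0,\dots,p$ of $\hat\Phi$ and $\tilde\Phi$ all differ by the trace-free matrix $X$.

3) Under the stated conditions, $\hat W$ is the outer factor of $\hat\Phi$. By 1) and 2), $\hat\Phi$ is feasible and VARMA$(p,q)$, so it is the unique solution by Proposition~\ref{prop:suff}. Conversely, let $\Phi$ be a solution. It is not degenerate, since $\mu$ is regular. By Proposition~\ref{prop:nec}, its outer factor satisfies $AW=B$ with $A\in\Afk$ stable, $A(1)=I$ and $\deg B\leq q$. This $A$ gives equality in \eqref{eq:weak}. Hence $\lambda=t^2$, $A=\hat A$ and $B=\hat B$.
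\end{proof}

\begin{remark}
Suppose that $\mu$ is regular and that $\det\hat B$ has zeros in the open disk, but none on the circle. Then the supremum in \eqref{eq:primal} is not attained, as can already happen for $m=1$. Nevertheless, $\hat W$ is a causal spectral factor that matches all the data exactly, once the cepstral coefficients are computed from $\hat W$ in place of the outer factor. The $W$-cepstral coefficients of \cite{ZZ} depend on the factor in the same way.
\end{remark}

\section{Spectral estimation}\label{sec:est}

Let $\tilde\Phi=\tilde W\tilde W^*$, with $\tilde W\in H^2$ and $[\tilde W]_q\neq0$, be a preliminary estimate obtained from a sample path. We take $\hat\Phi$ in \eqref{eq:hat} as the VARMA estimate. No regularization parameter and no initial guess are involved. To measure the error, we use the two indices that appear in \cite{ZZ}. The transportation (Hellinger) distance $\Db_{\rm TD}(\Phi,\Psi)$ is the minimum $L^2$ distance between spectral factors of $\Phi$ and $\Psi$ \cite{FPR}, and
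\[
\Db_{\rm IS}(\Psi,\Phi):=\int\tr(\Psi\Phi^{-1})-m-\Hb(\Psi)+\Hb(\Phi)
\]
is the Itakura--Saito distance.

\begin{theorem}\label{thm:est}
Let $\tilde W$ be $m\times r$. For every $A\in\Afk$ with $A(1)=I$ and every $m\times r$ polynomial $B$ of degree at most $q$,
\begin{equation}\label{eq:fejer}
\min_U\|A\hat WU-B\|\leq\min_U\|A\tilde WU-B\|,
\end{equation}
where $U$ ranges over the constant orthogonal matrices. If $\tilde W$ is the outer factor of $\tilde\Phi\in\Scal_m$, then every VARMA$(p,q)$ spectrum $\Phi\in\Scal_m$, with normalized pair $(A,B)$, satisfies
\begin{equation}\label{eq:oracle}
\Db_{\rm TD}(\hat\Phi,\Phi)\leq\|A^{-1}\|_\infty\|B\|_\infty\,\Db_{\rm IS}(\tilde\Phi,\Phi)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $U$ attain the minimum on the right of \eqref{eq:fejer}. Comparison with $-U$ shows that $\langle A\tilde WU,B\rangle\geq0$. Since $\deg B\leq q$ and $\lambda\geq1$, \eqref{eq:dom} gives
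\[
\langle A\hat WU,B\rangle=\sqrt\lambda\,\langle A\tilde WU,B\rangle\geq\langle A\tilde WU,B\rangle
\]
and $\|A\hat WU\|\leq\|A\tilde WU\|$. Expanding the squares proves \eqref{eq:fejer}.

For \eqref{eq:oracle}, we may assume that the right-hand side is finite. Put $W=A^{-1}B$. Then $Z:=W^{-1}\tilde W$ is square integrable, and it belongs to $H^2$ by Smirnov's theorem because $W$ is outer. Choose $U$ such that $Z_0U$ is symmetric positive definite. We have $\tr(Z_0U)\geq m+\log\det(Z_0U)$ and $2\log\det(Z_0U)=\Hb(\tilde\Phi)-\Hb(\Phi)$. Therefore
\[
\|ZU-I\|^2=\int\tr(\tilde\Phi\Phi^{-1})-2\tr(Z_0U)+m\leq\Db_{\rm IS}(\tilde\Phi,\Phi).
\]
Now $A\tilde WU-B=B(ZU-I)$, while $\Db_{\rm TD}(\hat\Phi,\Phi)$ is at most $\|A^{-1}\|_\infty$ times the left-hand side of \eqref{eq:fejer}. This proves \eqref{eq:oracle}.
\end{proof}

The norm in \eqref{eq:fejer} is the weighted distance between spectral factors used in \cite[Sec.~V]{ZZ}, with the weight $Q=A^*A$. The inequality holds for all the models simultaneously. It requires no coprimeness or regularity, and it covers low-rank models.

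Consistency is now immediate. Let $y_1,\dots,y_N$ be drawn from a zero-mean Gaussian process whose spectrum $\Phi$ is VARMA$(p,q)$ and positive definite on the circle. The orders may be overspecified. Let $\tilde\Phi_N$ be the periodogram truncated at lag $f=\lceil\log^2N\rceil$. The sample covariances have mean square error $O(1/N)$ uniformly in the lag, and the true ones decay geometrically. Hence $\|\tilde\Phi_N-\Phi\|_\infty=O_P(f/\sqrt N)$ and $\|\tilde\Phi_N-\Phi\|^2=O_P(f/N)$. With probability tending to one, $\tilde\Phi_N$ is then positive definite and $\Db_{\rm IS}(\tilde\Phi_N,\Phi)$ is at most a constant times $\|\tilde\Phi_N-\Phi\|^2$. By \eqref{eq:oracle},
\[
\Db_{\rm TD}(\hat\Phi_N,\Phi)=O_P\big(N^{-1/2}\log N\big).
\]

\section{Other choices of the moments}\label{sec:alt}

Two questions remain. Could other linear constraints take the place of the variogram? Could one keep the covariances by asking only for identifiability, or by dropping the condition on diagonal spectra in Theorem~\ref{thm:nogo}? In this section $m\geq2$, and we write
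\[
\sigma_1:=\bmat0&1\\1&0\emat,\quad\sigma_3:=\bmat1&0\\0&-1\emat,\quad J:=\bmat0&1\\-1&0\emat .
\]
Let $\Dcal_n$ be the set of stable scalar polynomials $b$ of degree at most $n$ with $b(0)=1$. It is open, and it is connected through the paths $b(\rho z)$, $0\leq\rho\leq1$. The next proof uses the vertices of its convex hull, which are known from \cite{FM}.

\begin{lemma}\label{lem:scalar}
Let $\xi=\sum_{|k|\leq n}\xi_kz^k$ with $n\geq1$. If $\int\xi\,b_1b_2^*\geq0$ for all $b_1,b_2\in\Dcal_n$, then $\xi_k=\alpha+(-1)^k\beta$ for all $|k|\leq n$, with $\alpha,\beta\geq0$.
\end{lemma}
\begin{proof}
The polynomials $e_j:=(1+z)^j(1-z)^{n-j}$ belong to the closure of $\Dcal_n$. We have $e_ie_j^*=(-1)^{n-j}f_{i+j}$, where $f_l:=z^{-n}(1+z)^l(1-z)^{2n-l}$. For $0<l<2n$, both parities of $j$ occur in $l=i+j$, so $\int\xi f_l=0$. These $f_l$ span the Laurent polynomials of degree at most $n$ that vanish at $\pm1$. Hence $\int\xi f=\alpha f(1)+\beta f(-1)$ for every Laurent polynomial $f$ of degree at most $n$. The choices $f=|1\pm z|^{2n}$ give $\alpha,\beta\geq0$.
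\end{proof}

Prescribing linear functions of the covariances amounts to prescribing the window $(R_0,\dots,R_p)$ modulo a subspace $\mathcal L$. If the total number of constraints is to be $d$, then $\dim\mathcal L=m(m+1)/2-1$.

\begin{proposition}\label{prop:forced}
Let $p\geq2$, and let $\mathcal L$ be a subspace of this dimension which is invariant under $R_k\mapsto OR_kO^\top$ for all orthogonal $O$. Suppose that the window modulo $\mathcal L$, together with $\mathring C_0,C_1,\dots,C_q$, defines an immersion of $\Vcal_{p,q}$. Then $\mathcal L$ consists either of the windows $R_k=X$ or of the windows $R_k=(-1)^kX$, where $X$ ranges over the trace-free symmetric matrices.
\end{proposition}
\begin{proof}
Identify a window with $\Xi=\sum_{|k|\leq p}R_kz^k$. By Theorem~\ref{thm:main}, the map $\Phi\mapsto(\Xi,[W]_q)$ is an immersion of codimension $m(m+1)/2$. Its tangent vectors satisfy the $m(m+1)/2$ equations \eqref{eq:tangent}, which are independent by \eqref{eq:key}. So every solution of \eqref{eq:tangent} is a tangent vector. Every normalized stable $A$ of degree at most $p$ occurs in $\Vcal_{p,q}$, for instance with $B=(1+\varepsilon z^q)A_0$ and a small $\varepsilon>0$. The hypothesis therefore implies that
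\begin{equation}\label{eq:nonzero}
\int A\,\Xi\,A^*\neq0
\end{equation}
for all such $A$, normalized or not, and all $\Xi\in\mathcal L\setminus\{0\}$.

Taking $A=I$, we see that $\Xi\mapsto\Xi_0$ is injective on $\mathcal L$. By invariance and dimension, its image is the space of trace-free symmetric matrices. This representation of the orthogonal group is absolutely irreducible and occurs once in $\Rbb^{m\times m}$. By Schur's lemma, $\mathcal L=\{\xi X\}$ for a scalar trigonometric polynomial $\xi$ with $\xi_0=1$.

Take $X=\sigma_1\oplus0$. With $A=\diag(a_1,a_2)\oplus I$, \eqref{eq:nonzero} says that $\int\xi\,a_1a_2^*$ never vanishes on $\Dcal_p\times\Dcal_p$, so it is positive there. By Lemma~\ref{lem:scalar},
\[
\int A\,\xi X\,A^*=\alpha A(1)XA(1)^\top+\beta A(-1)XA(-1)^\top
\]
with $\alpha,\beta\geq0$. Suppose that both are positive. Choose $\zeta=x+iy$ in the open disk with $(1-\zeta)^2/(1+\zeta)^2=i\sqrt{\alpha/\beta}$, and let $A:=(I+z(xI+yJ))^2\oplus I$. This matrix is stable, and the upper block of $A(1)^{-1}A(-1)$ is $\sqrt{\alpha/\beta}\,J$. Since $J\sigma_1J^\top=-\sigma_1$, \eqref{eq:nonzero} fails. Hence $\alpha\beta=0$.
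\end{proof}

The first subspace gives Problem \eqref{eq:primal}, and the second gives its mirror image under $z\mapsto-z$. We turn to the second question. Call the maps $K_k$ \emph{equivariant} if $K_k(O\Phi O^\top)=OK_k(\Phi)O^\top$ for all orthogonal $O$.

\begin{theorem}\label{thm:ident}
Let $m\geq2$, and let the maps $K_k$ be continuous and equivariant.
\begin{enumerate}
\item Suppose that $K_1(\Phi^\top)=K_1(\Phi)^\top$, and that $K_1$ changes sign when $\Phi(z)$ is replaced by $\Phi(-z)$. Then two distinct VARMA$(1,1)$ spectra have the same $R_0,R_1,K_1$.
\item Suppose that $q\geq2$ and that $K_1,\dots,K_q$ are continuous functions of $[W]_q$. Then, for every sufficiently large $p$, two distinct elements of $\Vcal_{p,q}$ have the same $R_0,\dots,R_p,K_1,\dots,K_q$.
\end{enumerate}
\end{theorem}

Point 1) covers $K_k=\int z^{-k}\varphi(\Phi)$ for every continuous real function $\varphi$, and thus both the matrix logarithm and the $\nu$-cepstral coefficients of \cite{ZZ}. Point 2) covers Definition~\ref{def:ceps}, the $W$-cepstral coefficients of the outer factor, and every continuous equivariant normalization of the first $q+1$ Markov parameters.

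\begin{proof}
1) For $|u|+|v|<1/2$, put $E:=(uI+v\sigma_1)\sigma_3$ and consider the lags $R_0=I$ and $R_k=\frac14E^{k-1}\sigma_3$, $k\geq1$. The spectral norms of the $R_k$, $k\geq1$, sum to less than $1/2$, so these lags define a positive definite spectrum $\Phi_{u,v}$. It is VARMA$(1,1)$, because $(I-zE)\Phi_{u,v}(I-zE)^*$ has degree at most one. The lags $R_0,R_1$ do not depend on $(u,v)$, while $R_2$ determines $(u,v)$.

Each $R_k$ is symmetric, and $\sigma_1R_k\sigma_1=(-1)^kR_k$. It follows that $K_1(\Phi_{u,v}\oplus I_{m-2})$ is symmetric, commutes with $I_2\oplus(-I_{m-2})$, and anticommutes with $\sigma_1\oplus I_{m-2}$. It is therefore a real multiple of $\sigma_3\oplus0$. A continuous real function on an open subset of the plane is not injective.

2) Regard the $K_k$ as functions of $[W]_q$. For a scalar polynomial $u$ of degree at most $q$ with $\|u\|=1/2$, put $w_1:=1+u$, $w_2:=1-u$ and $D:=\diag(w_1,w_2)$. By equivariance, $K_k(D\oplus I_{m-2})$ is diagonal. The differences of its first two diagonal entries, for $k=1,\dots,q$, form a continuous odd map from a $q$-dimensional sphere to $\Rbb^q$. By the Borsuk--Ulam theorem, this map vanishes at some $u$, which we now fix. Then $K_k(ODO^\top\oplus I_{m-2})$ is the same for all $2\times2$ orthogonal $O$.

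It now suffices to find two distinct bivariate elements of $\Vcal_{p,q}$ with the same $R_0,\dots,R_p$, whose truncated outer factors are both of the form $ODO^\top$. For $m>2$ and $p>q$, we then append independent channels with outer factor $1/(1-z^p/2)$.

Let $g:=w_2/w_1$, so that $g_0>0$ and $[g]_q\neq1$. Define
\[
\xi:=[g]_q-[1/g]_q^*,\qquad\chi(b_1,b_2):=\int\xi\,b_1b_2^* .
\]
We claim that $\chi$ takes both signs on $\Dcal_q\times\Dcal_q$. Otherwise Lemma~\ref{lem:scalar} gives $\xi_k=\alpha+(-1)^k\beta$ with $\alpha\beta\geq0$. If $g_0=1$, then $\xi_0=g_0-1/g_0=0$, so $\xi=0$ and $[g]_q=1$, which is false. If $g_0\neq1$, then $\xi_1=\xi_{-1}$ reads $g_1=g_1/g_0^2$, so $g_1=0$. Next, $\xi_2=\xi_{-2}$ reads $g_2=g_2/g_0^2$, so $g_2=0$. But then $\xi_0=\xi_2=0$, contradicting $g_0\neq1$. This proves the claim.

The zero set of $\chi$ is nowhere dense and $\Dcal_q\times\Dcal_q$ is connected. Hence there is a point $(b_1,b_2)$ in every neighborhood of which $\chi$ takes both signs. For every large $p>q$ there are stable polynomials $a_i$ of degree exactly $p$, coprime to $b_i$, with $[a_iw_i]_q=b_i$. To obtain them, truncate the entire function $\exp([\log(b_i/w_i)]_q)$ at degree $p$ and perturb the last coefficient. By slightly varying the coefficients of $z,\dots,z^q$ in $a_i$, we get a continuous path $\Phi_s$, $s\in[0,1]$, of diagonal elements of $\Vcal_{p,q}$. Their outer factors are $\diag(b_1/a_1,b_2/a_2)$, all with truncation $D$, and $\chi(b_1,b_2)$ has opposite signs at $s=0$ and $s=1$.

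By Theorem~\ref{thm:main} and compactness, for small $|\theta|$ there is an element $\Phi_{s,\theta}\in\Vcal_{p,q}$ with
\[
\Lambda(\Phi_{s,\theta})=\Lambda(\Phi_s),\qquad[W]_q=t(s,\theta)\,e^{\theta J}De^{-\theta J},
\]
where $t>0$. It is jointly continuous, analytic in $\theta$, and $\Phi_{s,0}=\Phi_s$. All the off-diagonal entries of its lags $R_0,\dots,R_p$ are equal to one number $x(s,\theta)$, and $x(s,0)=0$.

We apply \eqref{eq:tangent} to the derivative in $\theta$ at $\theta=0$. The off-diagonal part of $[\delta W]_q$ is $JD-DJ=(w_2-w_1)\sigma_1$. Modulo $z^{q+1}$, we have $a_1(w_2-w_1)=b_1(g-1)$ and $a_2(w_2-w_1)=b_2(1-1/g)$. Taking into account the normalization $A(1)=I$, the entry $(1,2)$ of \eqref{eq:tangent} becomes
\[
\frac{\partial x}{\partial\theta}(s,0)=\frac{\chi(b_1,b_2)}{a_1(1)\,a_2(1)},
\]
and the denominator is positive. For a small $\theta>0$, the numbers $x(0,\theta)$ and $x(1,\theta)$ therefore have opposite signs, and $x(s,\theta)=0$ for some $s$. The spectrum $\Phi':=t(s,\theta)^{-2}\Phi_{s,\theta}$ has diagonal lags $R_0,\dots,R_p$, and its truncated outer factor $e^{\theta J}De^{-\theta J}$ is not diagonal. Thus $\Phi'$ and $\sigma_3\Phi'\sigma_3$ are the required models.
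\end{proof}

\section{Conclusions}\label{sec:concl}

The Maximum Entropy characterization of ARMA spectra and their global moment coordinates extend to VARMA models with full matricial AR and MA parts. The extension cannot be obtained by a continuous redefinition of the cepstrum that respects uncorrelated channels. It is obtained by moving $m(m+1)/2-1$ constraints from the covariances to the zeroth cepstral coefficient. The price is that, when the data do not come from a VARMA$(p,q)$ process, the covariance lags are matched at best up to a common trace-free matrix.

Two points are left open. We have not determined the supremum in \eqref{eq:primal} when it is not attained. We have also not studied the asymptotic variance of the estimator or its numerical performance on short records.

\end{document}
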